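# An exponential lower bound for Zadeh's pivot rule with least-index tie-breaking on minimum-cost flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zadeh's LEAST-ENTERED rule for the Simplex method is known not to be polynomial. The published lower bounds for linear programs come from Markov decision processes with exponentially small probabilities, and they break ties by rules designed for the construction. In this paper, we break ties by least index and show that the rule is then exponential already for the Network Simplex Algorithm. For every $n$, we give an uncapacitated minimum-cost flow instance with $40n+13$ arcs, costs in $\{-1,0,1\}$ and integer supplies of $\mathcal{O}(n)$ bits. For an explicit numbering of the arcs and an explicit initial basis, the rule performs at least $7(2^n-1)$ nondegenerate pivots. The same bound holds for Cunningham's round-robin rule on the same instance. Both bounds carry over to transportation problems with $\mathcal{O}(n)$ sources and sinks.

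## 1 Introduction

The Simplex method [4] solves a linear program by moving from basis to basis, and a *pivot rule* decides which improving variable enters next. Beginning with Klee and Minty [9], many classical rules were shown to need exponentially many pivots. In these examples, some variable stays improving for a long time without being chosen. Two rules use the history of the run to prevent this. Cunningham's rule [3], proposed for the Network Simplex Algorithm, examines the variables in cyclic order. Zadeh's LEAST-ENTERED rule [13] prefers the variables that have entered least often.

Friedmann [8] gave a lower bound of $2^{\Omega(\sqrt N)}$ for Zadeh's rule on linear programs with $N$ variables. Disser and Hopp [6] repaired his analysis. Their tie-breaking rule is tailored to the instance, and they asked for a lower bound with a natural one. Disser, Friedmann and Hopp [5] raised the bound to $2^{\Omega(N)}$, again with an artificial tie-breaking rule. Thomas [11] obtained an exponential bound with ties broken by a fixed list, but on abstract cube orientations that are not known to come from linear programs. Avis and Friedmann [2] proved an exponential bound for Cunningham's rule.

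The linear programs in [2, 5, 6, 8] encode Markov decision processes. They give no information about totally unimodular matrices, and in particular about network flows. On networks, Dantzig's rule is exponential [12, 7], while Orlin [10] found a polynomial variant of the primal Network Simplex Algorithm. We are not aware of an earlier superpolynomial lower bound on networks for Zadeh's or Cunningham's rule.

***Our contribution.*** We prove that Zadeh's rule with least-index tie-breaking needs $2^{\Omega(N)}$ pivots in the worst case on minimum-cost flow instances with $N$ arcs (Theorem 5.7). There are at most $2^N$ bases, so this is optimal up to the constant in the exponent. The result goes beyond [5, 6, 8] in three respects.

- The constraint matrix is the incidence matrix of a directed graph, and hence totally unimodular.
- The costs lie in $\{-1,0,1\}$, and only eleven of them are nonzero.
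- Ties are broken by least index, which answers the question in [6] even for networks.

The same instance is exponential for Cunningham's rule, which strengthens the bound of [2] for linear programs in the first two respects. As usual for index-based rules, the numbering of the variables and the initial basis are part of the instance. We make no claim about other tie-breaking rules or about policy iteration.

Two ingredients come from earlier work. The levels of our counter are a zero-cost variant of the counting gadget of Disser and Skutella [7], which builds on Zadeh's networks [12]. The idea of letting a pair of variables enter alternately without changing a bit, and of letting the pair catch up while it is not needed, is due to Friedmann [8]. His gadgets need small probabilities for this. We replace them by four nodes whose potentials swing beyond those of all level nodes and drive a unit of flow back and forth.

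***Outline.*** Section 2 fixes notation and restates Zadeh's rule in terms of tokens. Section 3 describes a network with a long sequence of improving pivots. Section 4 adds gadgets that keep the algorithm from taking shortcuts. In Section 5, we number the variables and derive the lower bounds, and we conclude in Section 6. All proofs are given in Appendix A.

## 2 Preliminaries

### 2.1 The Network Simplex Algorithm

We recall standard facts; see [1]. An instance is a connected directed graph with supplies $d(v)$, costs $c(a)$ and possibly infinite capacities. We seek a nonnegative flow of minimum cost that respects the capacities and has net outflow $d(v)$ at each node $v$. In standard form, every arc $a$ has a variable, also denoted by $a$. An arc of finite capacity additionally has a slack variable $\bar a$.

A basis is given by a spanning tree, with every other arc declared empty or saturated. We call it *nondegenerate* if the flow on each tree arc lies strictly between its bounds. The basis is then feasible, and its basic variables are exactly the positive ones.

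The *potentials* $\pi$ satisfy $\pi(u)-\pi(w)=c(u,w)$ on all tree arcs. Let $a=(u,w)$ be a non-tree arc. If $a$ is empty, the variable $a$ is *improving* if and only if $\pi(u)-\pi(w)>c(a)$. If $a$ is saturated, $\bar a$ is improving if and only if $\pi(u)-\pi(w)<c(a)$.

The following observation identifies the outcome of every pivot we consider.

**Observation 2.1.** *Let $\mathcal B$ and $\mathcal B'=(\mathcal B\cup\{y\})\setminus\{z\}$ be nondegenerate bases, where $z\in\mathcal B$ and $y$ is improving for $\mathcal B$. If $y$ enters $\mathcal B$, then $z$ is the only variable that can leave.*

### 2.2 Pivot rules and tokens

Let the variables be numbered $y_1,\dots,y_N$. The *occurrence record* $\phi(y)$ is the number of times $y$ has entered so far, and is initially zero.

- *Zadeh's rule with least-index tie-breaking* selects the improving variable $y_i$ for which $(\phi(y_i),i)$ is lexicographically smallest.
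- *Cunningham's rule* visits $y_1,\dots,y_N,y_1,\dots$ cyclically and lets the visited variable enter if it is improving.

The *token process* visits the variables in the same cyclic order. A visit of $y$ first hands one token to $y$. Call a variable *ready* if it is improving and holds a token. As long as some variable is ready, the ready variable $y_i$ with smallest $(\phi(y_i),i)$ enters and spends one token. The visit ends when no variable is ready.

**Lemma 2.2.** *Every pivot of the token process is the one selected by Zadeh's rule with least-index tie-breaking.*

### 2.3 Binary numbers

Fix $n\ge1$. For $0\le b<2^n$, write $b=\sum_{i=1}^n b_i2^{i-1}$ and set $b_{n+1}:=0$. For $b\neq0$, let $\ell(b):=\min\{i:b_i=1\}$. We use $x^+:=\max\{x,0\}$ and $W_i:=7\cdot2^{i-1}$.

## 3 The Counter

In this section, we define a network together with a sequence of spanning trees that counts from $0$ to $2^n-1$. Each increment takes seven pivots.

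**Definition 3.1** (Counter $C_n$)**.** The nodes are $s_i,t_i$ for $0\le i\le n$ and four *oscillators* $P_0,P_1,Q_0,Q_1$. Write $z_0:=s_0$ and $z_1:=t_0$. There are the following arcs, all uncapacitated.

- Each *level* $i\in\{1,\dots,n\}$ has four *level arcs* of cost $0$. These are the *$s$-arcs* $(s_{i-1},s_i),(s_{i-1},t_i)$ and the *$t$-arcs* $(s_i,t_{i-1}),(t_i,t_{i-1})$.
- The *turning arcs* $(s_0,t_0)$ and $(t_0,s_0)$ have cost $0$.
- The *bypass* $(s_n,t_n)$ has cost $3$.
- For $\rho\in\{0,1\}$, the arcs $(P_\rho,z_\rho),(z_{1-\rho},Q_\rho)$ have cost $-1$, and the arcs $(P_\rho,z_{1-\rho}),(z_\rho,Q_\rho)$ have cost $1$.

The supplies are
$$d(P_\rho)=1,\qquad d(Q_\rho)=-1,\qquad d(s_0)=3,\qquad d(t_0)=-4,$$
$$d(s_i)=W_i\ \ (1\le i\le n),\qquad d(t_i)=-W_i\ \ (1\le i<n),\qquad d(t_n)=1-W_n.$$

We normalize potentials by $\pi(t_n)=0$. The following names depend on a number $b$, which will be clear from context. For $0\le i\le n$, the *high node* $h_i$ and the *ground node* $g_i$ are
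$$(h_i,g_i):=\begin{cases}(s_i,t_i),& b_{i+1}=0,\\ (t_i,s_i),& b_{i+1}=1.\end{cases}$$
With $\rho:=b_1$, we write $P:=P_\rho$, $Q:=Q_\rho$, $P':=P_{1-\rho}$ and $Q':=Q_{1-\rho}$. Note that $h_0=z_\rho$.

**Definition 3.2** (Flows $x^k$)**.** Let $1\le k\le 7\cdot2^n-6$ and write $k=7b+r$ with $0\le r\le6$. For $0\le i\le n$, let $k_i:=k\bmod W_{i+1}$. On level $i$, set
$$\begin{aligned}x^k(s_{i-1},h_i)&=(W_i-1-k_i)^+,&\quad x^k(h_i,t_{i-1})&=(k_i-W_i+1)^+,\\ x^k(g_i,t_{i-1})&=(W_i-k_i)^+,& x^k(s_{i-1},g_i)&=(k_i-W_i)^+.\end{aligned}$$
The bypass carries $W_{n+1}-1-k$. The arc $(g_0,h_0)$ carries one unit if $r=0$, and $(h_0,g_0)$ carries one unit if $r=6$. For $\nu\in\{1,2,3,4\}$, one unit is carried by the $\nu$-th arc of the list
$$\begin{aligned}&(P,h_0),\ (P',h_0),\ (g_0,Q),\ (g_0,Q')&&\text{if } r\le \nu,\\ &(P,g_0),\ (P',g_0),\ (h_0,Q),\ (h_0,Q')&&\text{if } r>\nu.\end{aligned}$$
All other arcs are empty. Let $T_k$ be the support of $x^k$.

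For $0\le b\le2^n-2$, *transition $b$* passes through the trees $T^r:=T_{7b+r}$ for $r=1,\dots,8$. Its last tree is the first tree of the next transition. Throughout transition $b$, all names refer to $b$, and $j:=\ell(b+1)$. The two *carry arcs* are
$$e^t:=(h_j,t_{j-1})\qquad\text{and}\qquad e^s:=(s_{j-1},g_j).$$

**Lemma 3.3.** *Every $x^k$ is feasible, and every $T_k$ is a spanning tree. In transition $b$, the trees and their potentials are as in Table 1, with $\pi(h_i)=3$ and $\pi(g_i)=0$ for all $i\ge j$. Each added arc is improving for the preceding tree.*

| Tree | Added | Removed | $h_i$ ($i<j$) | $g_i$ ($i<j$) | $P$ | $P'$ | $Q$ | $Q'$ |
|---|---|---|---|---|---|---|---|---|
| $T^1$ | | | 3 | 0 | 2 | 4 | 1 | −1 |
| $T^2$ | $(P,g_0)$ | $(P,h_0)$ | 3 | 0 | 1 | 4 | 1 | −1 |
| $T^3$ | $(P',g_0)$ | $(P',h_0)$ | 3 | 0 | 1 | −1 | 1 | −1 |
| $T^4$ | $(h_0,Q)$ | $(g_0,Q)$ | 3 | 0 | 1 | −1 | 2 | −1 |
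| $T^5$ | $(h_0,Q')$ | $(g_0,Q')$ | 3 | 0 | 1 | −1 | 2 | 4 |
| $T^6$ | $(h_0,g_0)$ | $(s_{j-1},h_j)$ | 0 | 0 | 1 | −1 | −1 | 1 |
| $T^7$ | $e^t$ | $(g_j,t_{j-1})$ | 3 | 3 | 4 | 2 | 2 | 4 |
| $T^8$ | $e^s$ | $(h_0,g_0)$ | 0 | 3 | 4 | 2 | −1 | 1 |

Table 1: The trees of transition $b$. The last six columns show potentials.

Zadeh's rule has no reason to follow this sequence, since rarely used arcs of high levels are improving long before they should enter. We now single out these arcs.

**Definition 3.4.** The arcs $(h_i,t_{i-1})$ and $(s_{i-1},g_i)$ of the levels $i$ with $b_i=0$ are *critical for $b$*.

**Lemma 3.5.** *The following statements hold.*

1. *If a level arc is improving for $T_{7b+r}$ with $1\le r\le7$, then it is critical for $b$.*
2. *If a level arc is not in $T_{7b+7}$ and its head has potential $0$ in this tree, then it is critical for $b$.*

Before an arc becomes critical, it spends a long time outside the tree. We will use this time to raise its occurrence record.

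**Lemma 3.6.** *Let $e$ be an arc of level $i$ that is critical for $b+1$ but not for $b$, and let $m:=2^{i-1}$. Then $i<j$, and $e$ lies in no tree of the transitions $b-m+1,\dots,b$. Moreover, either $b+1=2m$, or $b\ge3m$ and $e$ is critical for $b-3m$.*

## 4 Locks

In this section, we split every level arc into two halves. While the arc is outside the tree, the oscillators can make the halves enter alternately without affecting the counter.

**Definition 4.1** (Network $G_n$)**.** Multiply all supplies of $C_n$ by $M:=40n$. Then replace every level arc $e=(u,w)$ by a *lock* as follows.

- Add a node $v_e$ with supply $-1$, and raise the supply of $u$ by $1$.
- Add the uncapacitated arcs $\alpha_e:=(u,v_e)$ and $\beta_e:=(v_e,w)$.
- For $\rho\in\{0,1\}$, add the *pumps* $p_{e,\rho}:=(P_\rho,v_e)$ and $q_{e,\rho}:=(v_e,Q_\rho)$ of capacity $2$.

All new arcs have cost $0$.

We identify a lock with its level arc. In transition $b$, we write $p_e,q_e$ for the pumps at $P,Q$ and $p'_e,q'_e$ for those at $P',Q'$. We often omit the index $e$.

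Table 2 defines five *states* of a lock, in all of which $p'$ and $q'$ are empty. The states $0',\dots,4'$ arise by exchanging primed and unprimed pumps, so $0'=0$. Primed and unprimed names swap when $b$ increases.

| State | $p$ | $q$ | $\alpha$ | $\beta$ | Tree neighbor of $v_e$ | Positive among $\alpha,\beta,p,\bar p,q,\bar q$ |
|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 1 | 0 | $u$ | $\alpha,\bar p,\bar q$ |
| 1 | 1 | 0 | 0 | 0 | $P$ | $p,\bar p,\bar q$ |
| 2 | 2 | 0 | 0 | 1 | $w$ | $\beta,p,\bar q$ |
| 3 | 2 | 1 | 0 | 0 | $Q$ | $p,q,\bar q$ |
| 4 | 2 | 2 | 1 | 0 | $u$ | $\alpha,p,q$ |

Table 2: The flows in a closed lock $e=(u,w)$.

**Definition 4.2** (Configurations)**.** A *configuration* with *counter tree* $T_k$ is specified as follows.

- An arc outside the locks is a tree arc if it lies in $T_k$, and is empty otherwise.
- A lock $e\notin T_k$ is *closed*. It is in one of the states above, and its only tree arc is the one with flow $1$.
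- A lock $e\in T_k$ is *open*. Its tree arcs are $\alpha_e$ and $\beta_e$, and each of its pumps is empty or saturated.

An open lock is said to be in one of the even states $0,2,4,2',4'$ if its pumps carry the flows of that state.

The factor $M$ ensures that the small flows in the locks cannot disturb the counter.

**Lemma 4.3.** *Every configuration is a nondegenerate basis of $G_n$. The nodes of $C_n$ have the same potentials as in $T_k$, and $v_e$ has the potential of its tree neighbors. In a closed lock in an even state, the nonbasic one of $\alpha_e,\beta_e$ is improving if and only if $e$ is improving for $T_k$.*

We will divide a transition into six phases. Table 3 shows how the locks move in four of them. The middle and target states of each row are the start states of the next row. This also holds from phase 6 to phase 2 of the following transition.

| Phase | Oscillator $R$ | Pump variable | Partner | Start states | Middle state | Target state |
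|---|---|---|---|---|---|---|
| 2 | $Q'$ | $\bar q'$ | $\beta$ | $3',4'$ | $3'$ | $2'$ |
| 3 | $P'$ | $\bar p'$ | $\alpha$ | $3',2'$ | $1'$ | $0$ |
| 5 | $P$ | $p$ | $\beta$ | $1',0$ | $1$ | $2$ |
| 6 | $Q$ | $q$ | $\alpha$ | $1,2$ | $3$ | $4$ |

Table 3: The moves of a lock.

**Lemma 4.4.** *Each of the following changes of a configuration exchanges exactly one basic variable.*

1. *A pump of an open lock moves from one bound to the other. In particular, an open lock moves from its start state to the target state, and the pump variable enters.*
2. *A closed lock moves to the middle state from a different start state. The pump variable enters.*
3. *A closed lock moves from the middle state to the target state. The partner enters.*
4. *The counter tree changes from $T^r$ to $T^{r+1}$ and all pumps keep their flow. Here we assume that a lock that closes is in an even state, that $e^t$ is in state $0$ if $r=6$, and that $e^s$ is in state $2$ if $r=7$. The entering variable is the added arc if $r\le5$, it is $\beta_{e^t}$ if $r=6$, and it is $\alpha_{e^s}$ if $r=7$.*

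By Observation 2.1, each of these changes is the outcome of a pivot whenever its entering variable is improving and is selected.

## 5 The Order of the Pivots

In this section, we number the variables and describe the run we are aiming for. We then show that Zadeh's rule produces this run, and that Cunningham's rule produces a slight variation of it.

### 5.1 The numbering and the schedule

The names $h_0,g_0$ and the names of oscillators and pumps depend only on the parity $\rho=b_1$. We say that the arcs of level $1$ *belong to* parity $0$, and all other level arcs belong to parity $1$. Since $j=1$ exactly when $b$ is even, the carry arcs of transition $b$ belong to its parity.

For $\rho\in\{0,1\}$, the list $\Lambda_\rho$ consists of six *phases*. Any order left unspecified is fixed arbitrarily.

1. The arcs $(P,g_0)$, $(P',g_0)$, $(h_0,Q)$, in this order.
2. The arc $(h_0,Q')$, followed by $\bar q'_e$ for all locks $e$.
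3. For each lock $e$: the variable $\bar p'_e$, directly followed by $\alpha_e$ if $e$ is a $t$-arc belonging to $\rho$.
4. The arc $(h_0,g_0)$.
5. For each lock $e$: the variable $p_e$, directly followed by $\beta_e$ if $e$ belongs to $\rho$. Locks are taken by increasing level, with $t$-arcs first within a level.
6. For each lock $e$: the variable $q_e$, directly followed by $\alpha_e$ if $e$ is an $s$-arc belonging to $\rho$. Locks are taken by increasing level, with $s$-arcs first within a level.

We number the variables in the order $\Lambda_0$, $\Lambda_1$, bypass. Every variable of $G_n$ occurs exactly once. The *initial basis* is the configuration with counter tree $T_1$ and all locks in state $4'$, with names referring to $b=0$.

The bypass is basic in every configuration, so we ignore its visits. Transition $b$ will take place during the $(b+1)$-th list that is traversed, which is $\Lambda_{b_1}$.

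In phases 3, 5 and 6, the *turn* of a lock consists of the one or two visits listed for it. In phase 2, all locks have their turn simultaneously, from just after the pivot of $(h_0,Q')$ to the end of the phase. The turn of $e^t$ in phase 5 and the turn of $e^s$ in phase 6 are *carry turns*. All other turns are *ordinary*.

**Definition 5.1** (Schedule)**.** The *schedule* prescribes the following pivots in the transitions $0,\dots,2^n-2$, and no others.

- The five arcs of $C_n$ listed in phases 1, 2 and 4 enter when they are visited. This produces the counter trees $T^2,\dots,T^6$.
- In an ordinary turn, the pump variable enters unless the lock is already in the middle state. If the lock is closed and the partner holds a token or receives one in this turn, then the partner enters once, as soon as possible afterwards. In phase 2, the pivots of different locks may be interleaved.
- In a carry turn, the partner enters when it is visited. This produces $T^7$ in phase 5 and $T^8$ in phase 6. The pump variable enters directly afterwards.

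The first lemma shows that the pivots in a turn can be carried out.

**Lemma 5.2.** *Suppose that the schedule has been followed up to a turn of $e=(u,w)$. Then the lock is in a start state, and the following statements hold.*

1. *In an ordinary turn, $\pi(R)$ is larger than both $\pi(u)$ and $\pi(w)$ in phases 2 and 5, and smaller than both in phases 3 and 6. At the start of the turn, the pump variable is improving unless the lock is in the middle state. In the middle state, the partner is improving and the other one of $\alpha_e,\beta_e$ is not.*
2. *At the start of a carry turn, the assumptions of Lemma 4.4(4) hold, the partner is improving, and the pump variable is not. The pump variable becomes improving once the partner has entered.*

### 5.2 Zadeh's rule follows the schedule

It remains to exclude unscheduled pivots. While a lock is open, $\alpha_e$ and $\beta_e$ collect tokens. While it is closed, each of them can spend two tokens per transition but receives only one in every second transition. The key lemma says that this suffices to use up all tokens before $e$ becomes critical.

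**Lemma 5.3.** *Suppose that the token process has followed the schedule so far, that the counter tree is $T_{7b+r}$ with $1\le r\le7$, and that $e$ is critical for $b$. If $\alpha_e$ or $\beta_e$ holds a token, then it has just received this token and is scheduled to enter next.*

As a consequence, a lock does nothing outside its turns.

**Lemma 5.4.** *Suppose that the token process has followed the schedule so far, and let $e$ be a lock.*

1. *If $e$ is in an even state, then neither $\alpha_e$ nor $\beta_e$ is ready, except for a partner that has just received its token in a carry turn.*
2. *If $e$ has finished a turn in an odd state, then neither $\alpha_e$ nor $\beta_e$ is ready before its next turn.*
3. *The slack variables of $q_{e,0}$ and $q_{e,1}$ are not ready, except possibly for $\bar q'_e$ in state $4'$ during the turn of phase 2.*

**Theorem 5.5.** *Started in the initial basis of $G_n$, the token process follows the schedule in all transitions $0,\dots,2^n-2$.*

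### 5.3 The lower bounds

Cunningham's rule cannot save tokens, so its analysis needs only the arguments behind Lemma 5.2.

**Theorem 5.6.** *Started in the initial basis of $G_n$, Cunningham's rule passes through the counter trees $T_1,T_2,\dots,T_{7\cdot2^n-6}$, and every basis up to that point is a configuration.*

Removing the capacities and subdividing the bypass yields our main result.

**Theorem 5.7.** *For every $n\ge1$, there is an uncapacitated minimum-cost flow instance with a finite optimum, together with a numbering of its arcs and a feasible initial basis, such that the following hold.*

1. *The instance has $22n+8$ nodes and $40n+13$ arcs. Eleven arcs have cost $\pm1$, and all others have cost $0$. The supplies are integers of absolute value $\mathcal O(n2^n)$.*
2. *Zadeh's rule with least-index tie-breaking performs at least $7(2^n-1)$ pivots, and so does Cunningham's rule.*
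3. *For both rules, the first $7(2^n-1)$ pivots are nondegenerate and have a unique leaving arc.*

The bounds also hold for the transportation problem on a complete bipartite graph, whose feasible region is bounded.

**Corollary 5.8.** *For every $n\ge1$, there is a transportation problem with $22n+8$ sources, $40n+13$ sinks, costs in $\{0,1,2,6\}$, and positive integer supplies and demands of $\mathcal O(n)$ bits, for which statements 2 and 3 of Theorem 5.7 hold with a suitable numbering and initial basis.*

## 6 Conclusion

We showed that balancing the entering variables does not make the Network Simplex Algorithm polynomial. Zadeh's rule with least-index tie-breaking and Cunningham's rule both take exponentially many pivots on a single family of networks with costs in $\{-1,0,1\}$. The family combines a counter (Section 3) with locks that raise occurrence records without advancing the counter (Sections 4 and 5).

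Our proof depends on the numbering, and we leave open how Zadeh's rule behaves on networks under other tie-breaking rules. The proof also needs oscillators whose potentials leave the range of the level nodes. It therefore does not cover the maximum flow problem, where only one arc has nonzero cost.

## A Omitted Proofs

### A.1 Proofs of Section 2

*Proof of Observation 2.1.* The basic solution of $\mathcal B'$ lies on the ray obtained from $\mathcal B$ by increasing $y$. At this point of the ray, $z$ is zero and all other variables of $\mathcal B$ are positive. So $z$ alone attains the minimum in the ratio test. □

*Proof of Lemma 2.2.* Consider the visit of $y_i$ after $\kappa$ complete passes through the variables. A variable $y_{i'}$ has received $\kappa+1$ tokens if $i'\le i$, and $\kappa$ tokens otherwise. It has spent $\phi(y_{i'})$ of them. It therefore holds a token if and only if $(\phi(y_{i'}),i')\le(\kappa,i)$ lexicographically. Hence, if any improving variable is ready, then so is the lexicographically smallest improving variable, and the process selects it. □

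### A.2 Proofs of Section 3

*Proof of Lemma 3.3.* **Feasibility.** Each oscillator has exactly one arc with flow $1$, so its supply is met. We have $k_0=r$, $k_n=k$, $0\le k_i<W_{i+1}$ and $k_i=k_{i-1}+b_iW_i$.

Let $A_i$ be the flow that leaves $s_i$ through level $i+1$, or through the bypass if $i=n$. Then
$$A_i=\begin{cases}W_{i+1}-1-k_i,& b_{i+1}=0,\\ k_i,& b_{i+1}=1.\end{cases}$$
For $i<n$, the flow that enters $t_i$ through level $i+1$ is $A_i+1$. The bypass delivers $A_n$ to $t_n$.

Let $1\le i<n$. On level $i$, the net outflow of $h_i$ is $k_i-W_i+1$, and that of $g_i$ is $W_i-k_i$. If $b_{i+1}=0$, the total net outflows of $s_i$ and $t_i$ are thus
$$(k_i-W_i+1)+(2W_i-1-k_i)=W_i\quad\text{and}\quad (W_i-k_i)-(2W_i-k_i)=-W_i.$$
If $b_{i+1}=1$, they are
$$(W_i-k_i)+k_i=W_i\quad\text{and}\quad(k_i-W_i+1)-(k_i+1)=-W_i.$$
For $i=n$, the first calculation applies, with one unit less entering $t_n$.

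On the turning and oscillator arcs, $h_0$ has net outflow $r-3$ and $g_0$ has net outflow $3-r$. If $b_1=0$, the totals at $s_0$ and $t_0$ are $(r-3)+(6-r)=3$ and $(3-r)-(7-r)=-4$. If $b_1=1$, they are $(3-r)+r=3$ and $(r-3)-(r+1)=-4$.

**The supports for $1\le r\le5$.** Here $k_i\notin\{W_i-1,W_i\}$, because $k_i\equiv r\pmod 7$. So level $i$ contributes $(s_{i-1},h_i)$ and $(g_i,t_{i-1})$ if $b_i=0$, and its other two arcs if $b_i=1$. In both cases, one arc joins $h_{i-1}$ with $h_i$ and the other joins $g_{i-1}$ with $g_i$.

The support thus consists of two paths connected by the bypass, with the oscillators attached as leaves. It is a spanning tree with $\pi(h_i)=3$ and $\pi(g_i)=0$ for all $i$. This argument also covers the last tree $T_{7\cdot 2^n-6}$.

**The remaining supports.** For $k=7b+6$, the arc $(h_0,g_0)$ becomes positive. The equation $k_i=W_i-1$ holds only for $i=j$, so only $(s_{j-1},h_j)$ becomes empty. The nodes $s_i,t_i$ with $i<j$ are now connected to each other by arcs of cost $0$, and they are attached to $g_j$ by $(g_j,t_{j-1})$.

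Next, pass to $k=7b+7$. On a level $i<j$, the number $k_i$ jumps from $2W_i-1$ to $0$, and the names $h_i,g_i$ in Definition 3.2 swap. The flow on this level is therefore unchanged. Since $h_0,g_0$ swap as well, the same holds for the turning and oscillator arcs.

On a level $i\ge j$, the names $h_i,g_i$ stay and $k_i$ grows by one. This changes the support only on level $j$, where $k_j=W_j$ and $e^t$ replaces $(g_j,t_{j-1})$. The nodes $s_i,t_i$ with $i<j$ are now attached to $h_j$.

For $k=7b+8$, we have $k_j=W_j+1$. So $e^s$ becomes positive, and the turning arc becomes empty.

This shows that all supports are spanning trees and determines the potentials of the nodes $s_i,t_i$.

**The oscillators.** The first list of arcs in Definition 3.2 gives $P,P',Q,Q'$ the potentials
$$\pi(h_0)-1,\quad\pi(h_0)+1,\quad\pi(g_0)+1,\quad\pi(g_0)-1.$$
The second list gives them
$$\pi(g_0)+1,\quad\pi(g_0)-1,\quad\pi(h_0)-1,\quad\pi(h_0)+1.$$
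This completes Table 1. For the seven added arcs $(u,w)$, the values of $\pi(u)-\pi(w)-c(u,w)$ in the preceding tree are $1,5,1,5,3,3,3$. So all of them are improving. □

*Proof of Lemma 3.5.* The ends of level arcs have potential $0$ or $3$, so an improving level arc leads from $3$ to $0$.

1. If $r\in\{6,7\}$ and $i<j$, both ends of each arc of level $i$ have the same potential. In all other cases, $\pi(h_i)=3$ and $\pi(g_i)=0$, so $(s_{i-1},h_i)$ and $(g_i,t_{i-1})$ are not improving. The other two arcs of level $i$ are tree arcs if $b_i=1$, and critical if $b_i=0$.

2. The head is $g_i$ for some $i\ge j$. If the arc is on level $i$, it is $(s_{i-1},g_i)$, which is a tree arc or critical. Otherwise, it is a $t$-arc of level $i+1$. Then $g_i=t_i$, so $b_{i+1}=0$. As $i+1>j$, the arc $(g_{i+1},t_i)$ is in the tree. The only remaining possibility is the critical arc $(h_{i+1},t_i)$. □

*Proof of Lemma 3.6.* The critical arcs of level $i$ depend only on bits $i$ and $i+1$. For $i>j$, these bits agree in $b$ and $b+1$. Level $j$ has no critical arcs for $b+1$. Hence $i<j$, and $2m$ divides $b+1$.

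By Table 1, transition $\tilde b$ changes the tree on level $i$ only if $\ell(\tilde b+1)=i$, that is, if $\tilde b+1\equiv m\pmod{2m}$. This fails for $b-m+1\le\tilde b\le b$. Since $e$ is critical for $b+1$, it is not in $T_{7(b+1)+1}$. It is therefore in no tree of these transitions.

If $b+1\ne2m$, then $b+1\ge4m$. We have $b-3m\equiv(b+1)+(m-1)\pmod{4m}$, and $2m$ divides $b+1$. So $b-3m$ agrees with $b+1$ in bits $i$ and $i+1$, and $e$ is critical for $b-3m$. □

### A.3 Proofs of Section 4

*Proof of Lemma 4.3.* The tree arcs arise from $T_k$ by subdividing its level arcs and attaching the node $v_e$ of each closed lock as a leaf. They thus form a spanning tree. All arcs of a lock have cost $0$, which gives the claims about potentials.

In a closed lock in an even state, $v_e$ has the potential of $u$ or of $w$. The nonbasic one of $\alpha_e,\beta_e$ joins $v_e$ with the other end. It is therefore improving if and only if $\pi(u)>\pi(w)$.

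It remains to check the flows. At a leaf $v_e$, conservation forces flow $1$ on the tree arc, which is strictly between its bounds.

Every other tree arc $a$ is uncapacitated and stems from an arc $f\in T_k$ with the same direction. Let $S$ be the component containing the tail of $a$ after $a$ is deleted from the tree. The nodes of $C_n$ in $S$ form the tail side of $f$ in $T_k$. So the total supply of $S$ is at least $Mx^k(f)-4n$.

The only non-tree arcs with positive flow are saturated pumps. There are $16n$ pumps, so these arcs carry at most $32n$ units out of $S$. Since $x^k(f)\ge1$, the flow on $a$ is at least $M-36n>0$. □

*Proof of Lemma 4.4.* By Lemma 4.3, it suffices to compare positive variables. In statement 1, a pump and its slack variable are exchanged.

For statements 2 and 3, the last column of Table 2 gives the following exchanges.

| Phase | Moves (entering variable, leaving variable) |
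|---|---|
| 2 | $4'\to3'$ $(\bar q',\alpha)$; $\ 3'\to2'$ $(\beta,q')$ |
| 3 | $2'\to1'$ $(\bar p',\beta)$; $\ 3'\to1'$ $(\bar p',q')$; $\ 1'\to0$ $(\alpha,p')$ |
| 5 | $0\to1$ $(p,\alpha)$; $\ 1'\to1$ $(p,p')$; $\ 1\to2$ $(\beta,\bar p)$ |
| 6 | $2\to3$ $(q,\beta)$; $\ 1\to3$ $(q,\bar p)$; $\ 3\to4$ $(\alpha,\bar q)$ |

For statement 4, one arc is added to the counter tree and one is removed. A lock that opens gains the basic variable $\beta$ in state $0$, and $\alpha$ in state $2$. A lock that closes in an even state loses exactly one of $\alpha,\beta$. No other variable of a lock changes its status. □

### A.4 Proofs of Section 5

*Proof of Lemma 5.2.* Every turn ends in the middle or target state, and a change of the counter tree preserves states. So every turn begins in a start state. In particular, open locks are always in even states.

**Ordinary turns.** We first compare $\pi(R)$ with $\pi(u),\pi(w)\in\{0,3\}$.

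- In phases 2 and 3, the counter tree is $T^5$, where $\pi(Q')=4$ and $\pi(P')=-1$.
- In phase 5, a lock listed before $e^t$ is on a level below $j$ or is $(g_j,t_{j-1})$. Its turn takes place in $T^6$, where both its ends have potential $0<1=\pi(P)$. Later turns take place in $T^7$, where $\pi(P)=4$.
- In phase 6, a lock listed before $e^s$ is on a level below $j$ or is $(s_{j-1},h_j)$. Its turn takes place in $T^7$, where both its ends have potential $3>2=\pi(Q)$. Later turns take place in $T^8$, where $\pi(Q)=-1$.

In a start state other than the middle state, the pump variable is nonbasic. It is improving if and only if $\pi(R)>\pi(v_e)$ in phases 2 and 5, and $\pi(R)<\pi(v_e)$ in phases 3 and 6. In an even start state, this follows from the comparison above.

In an odd start state of phase 3, 5 or 6, the node $v_e$ has the potential of the oscillator in the preceding row of Table 3. Table 1 gives the required inequalities:
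$$\pi(P')<\pi(Q')\text{ in }T^5,\qquad \pi(P)>\pi(P')\text{ in }T^6,T^7,\qquad \pi(Q)<\pi(P)\text{ in }T^7,T^8.$$

In the middle state, $\pi(v_e)=\pi(R)$. So $\alpha_e$ is improving if and only if $\pi(u)>\pi(R)$, and $\beta_e$ is improving if and only if $\pi(R)>\pi(w)$. This proves statement 1.

**Carry turns.** The $t$-arc $e^t$ belongs to the current parity and was closed in phase 3. Hence $\alpha_{e^t}$ was visited in that phase, and the lock reached state $0$. In $T^6$, we thus have $\pi(v_{e^t})=\pi(h_j)=3$. Since $\pi(P)=1$ and $\pi(t_{j-1})=0$, the variable $p$ is not improving, while $\beta$ is. After $\beta$ has entered, $\pi(P)=4>3$, so $p$ is improving.

Likewise, $e^s$ was closed in phase 5 and $\beta_{e^s}$ was visited there, so this lock reached state $2$. In $T^7$, we thus have $\pi(v_{e^s})=\pi(g_j)=0$. Since $\pi(Q)=2$ and $\pi(s_{j-1})=3$, the variable $q$ is not improving, while $\alpha$ is. After $\alpha$ has entered, $\pi(Q)=-1<0$, so $q$ is improving. □

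*Proof of Lemma 5.3.* The variables $\alpha_e,\beta_e$ receive tokens only during turns of $e$ in which they are the partner. The schedule also has the following property.

> $(*)$ If a lock is closed at the start of a turn and the partner holds no token then, any token it receives in this turn is spent by the next pivot.

Call $e$ *clear* if neither $\alpha_e$ nor $\beta_e$ holds a token. Let $e$ be critical for $b$, and consider the time from reaching $T_{7b+1}$ to the end of transition $b$. During this time, $e$ is closed at the start of each of its turns. The only exception is the turn of $e^t$ in phase 6, in which neither $\alpha_{e^t}$ nor $\beta_{e^t}$ is visited. By $(*)$, if $e$ is clear when $T_{7b+1}$ is reached, it stays clear until the end of transition $b$, apart from tokens that are spent at once.

It therefore suffices to show, by induction on $b$, that all arcs critical for $b$ are clear when $T_{7b+1}$ is reached. For $b=0$, no tokens have been handed out.

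Let $e$ be critical for $b+1$. If $e$ is also critical for $b$, the claim follows from the induction hypothesis and the argument above. Otherwise, let $i$ and $m$ be as in Lemma 3.6. Since $i<j$, the turn of $e$ in phase 6 of transition $b$ is over before $T_{7(b+1)+1}$ is reached.

Fix $y\in\{\alpha_e,\beta_e\}$. If $b+1=2m$, then $y$ held no token at the start of transition $0=b-2m+1$. Otherwise, $e$ is critical for $b-3m$, so by induction $y$ held no token at the start of transition $b-3m+1$. In both cases, there are at most $3m$ transitions from that point through transition $b$. As $y$ is visited in every second transition, it has since received at most $\lceil3m/2\rceil\le2m$ tokens.

The lock is closed throughout the transitions $b-m+1,\dots,b$. In these transitions, $y$ is the partner in exactly $2m$ turns, all of them ordinary. Suppose that $y$ holds a token after the last of these turns. By $(*)$, it then held a token at the start of each of them, and so it entered in each of them. This requires at least $2m+1$ tokens, a contradiction. Hence $e$ is clear when $T_{7(b+1)+1}$ is reached. □

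*Proof of Lemma 5.4.* Let $e=(u,w)$.

1. If $e$ is open, both variables are basic. If $e$ is closed and one of them is improving, then $e$ is critical by Lemmas 4.3 and 3.5(1). By Lemma 5.3, this variable holds a token only if it has just received it and is scheduled to enter next. In an even state, this happens only in a carry turn.

2. The lock has stayed in the middle state of its last turn, which was ordinary. So the partner of that turn holds no token, and it receives none before the next turn. The node $v_e$ is attached to the oscillator of that turn. We check the other variable according to the phase of that turn.

   - *Phase 2.* The counter tree stays $T^5$, where $\pi(Q')=4$. So $\alpha_e$ is not improving.
   - *Phase 3.* In $T^5$ and $T^6$, we have $\pi(P')=-1$, so $\beta_e$ is not improving. In $T^7$, we have $\pi(P')=2$, so $\beta_e$ is improving only if $\pi(w)=0$. In that case, $e$ is critical by Lemma 3.5(2), and $\beta_e$ holds no token by Lemma 5.3.
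   - *Phase 5.* During the turn, $\pi(P)>\pi(u)$. Until the next turn, the counter tree is unchanged or $\pi(P)=4$. So $\alpha_e$ is not improving.
   - *Phase 6.* During the turn, $\pi(Q)<\pi(w)$. Until the next turn, the counter tree is unchanged or this oscillator has potential $-1$. Indeed, it has this potential in $T^8$ and, under its new name $Q'$, in the trees $T^1,\dots,T^4$ of the next transition. So $\beta_e$ is not improving.

3. The slack variable of $q_{e,\rho}$ is nonbasic only if this pump is saturated. Then $\pi(v_e)=\pi(u)$, so the variable is improving only if $\pi(Q_\rho)>\pi(u)$. The pump is saturated either initially or in a turn of phase 6, and it ceases to be saturated in the next turn of phase 2. At the beginning of this period, $\pi(Q_\rho)<\pi(u)$ by Table 1 or Lemma 5.2(1). As in the last case above, the counter tree is unchanged or $\pi(Q_\rho)=-1$ until the turn of phase 2 begins. □

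*Proof of Theorem 5.5.* We argue by induction over the steps of the process. Assume that the schedule has been followed so far. We show that the ready variables are exactly those that the schedule lets enter next. Lemma 4.4 and Observation 2.1 then give the outcome of each pivot.

So far, the turning and oscillator arcs have spent each token in the visit in which they received it. The pump variables of phases 3, 5 and 6 have spent each token in the turn in which they received it. Outside its turns, a lock can thus hold tokens only on $\alpha_e$, $\beta_e$ and the slack variables of $q_{e,0},q_{e,1}$. By Lemma 5.4, none of these is ready.

Hence, when a turning or oscillator arc is visited, no other variable is ready. The arc itself is improving by Lemmas 3.3 and 4.3, so it enters. It remains to examine a lock during its own turn.

**Case 1: The turn is ordinary.** Suppose that the lock does not start in the middle state. Then $\alpha_e$ and $\beta_e$ are not ready before the pump variable enters. For an even start state, this is Lemma 5.4(1). For an odd start state, it follows from Lemma 5.4(2), since the turn begins merely by handing a token to the pump variable. The pump variable is improving by Lemma 5.2(1). It therefore enters, at the latest when it is visited.

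In the middle state, the slack variables of $q_{e,0},q_{e,1}$ are basic, and the partner is the only improving one of $\alpha_e,\beta_e$. So the only variable of the lock that can be ready is the partner, and it enters as soon as it holds a token.

In the target state, no variable of the lock is ready, by Lemma 5.4(1) and (3). None of these pivots changes a potential other than $\pi(v_e)$. In particular, the simultaneous turns of phase 2 do not affect each other.

**Case 2: The turn is a carry turn.** The lock is in an even state. When the pump variable is visited, no variable is ready, by Lemmas 5.2(2) and 5.4. The partner is visited next, because the carry arc belongs to the current parity. It is then the only ready variable, and it enters.

The pump variable still holds its token and is now improving. By Lemma 5.4, it is the only ready variable in the new configuration. So it enters, and the lock reaches the target state. By the same lemma, no variable is ready afterwards. □

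*Proof of Theorem 5.6.* Under Cunningham's rule, only the visited variable can enter. We claim that the run follows the schedule with two changes.

- In an ordinary turn of a closed lock, the partner enters exactly if it is visited in this turn.
- In a carry turn, the pump variable does not enter. The later pivot that would empty this pump is omitted as well.

The proof of Lemma 5.2 uses only the counter tree, the state of the lock in question, and the fact that a closed lock reaches its target state if its partner is visited. The first change preserves this fact. So in an ordinary turn, the pump variable enters if it is nonbasic, and the partner of a closed lock enters if it is visited. In an open lock, the partner is basic. In a carry turn, the pump variable is not improving at its visit, and the partner enters. The turning and oscillator arcs enter at their visits by Lemmas 3.3 and 4.3.

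It remains to follow the two carry locks after they open. In $e^t$, the pump $p$ stays empty, and in $e^s$, the pump $q$ stays empty. The resulting bases are still configurations. Both locks stay open through phase 3 of the next transition, since locks close only in the pivots that produce $T^6$ and $T^7$.

In an open lock, $\pi(v_e)=\pi(u)$ regardless of the pumps. So all other pumps of these two locks move as scheduled, by Lemma 4.4(1). The slack variables of the two empty pumps are visited in phases 3 and 2 of the next transition, respectively. They are basic, so these visits cause no pivot. After phase 3, both locks are in state $0$, as in the schedule. The claim follows by induction over the visits. □

*Proof of Theorem 5.7.* By Lemma 2.2 and Theorems 5.5 and 5.6, both rules pass through all $7\cdot2^n-6$ counter trees on $G_n$. This takes at least $7(2^n-1)$ pivots. All bases up to that point are configurations. By Lemma 4.3 and Observation 2.1, these pivots are nondegenerate and have a unique leaving variable.

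The optimum is finite. Indeed, every arc of negative cost leaves some $P_\rho$, which has no incoming arcs, or enters some $Q_\rho$, which has no outgoing arcs. Its flow is thus at most $M$.

We now remove the capacities. Replace every pump $a=(x,y)$ by a new node $o_a$ of supply $-2$ and uncapacitated arcs $(x,o_a),(y,o_a)$ of cost $0$, and raise the supply of $y$ by $2$. The two new arcs represent the variables $a$ and $\bar a$ and inherit their indices. The new system of equations arises from the old one by adding $a+\bar a=2$ to the equation of $y$ and then negating the equation $a+\bar a=2$. Such row operations change neither the bases nor the reduced costs, so both runs are unchanged.

Finally, replace the bypass by a path of three arcs of cost $1$, whose inner nodes have supply $0$. Number these arcs last. They have positive flow in every configuration, so they stay basic, and all previous potentials are preserved.

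There are $4n\cdot10+8+2+3=40n+13$ arcs and $(2n+6)+4n+16n+2=22n+8$ nodes. Only the eight oscillator arcs of $C_n$ and the three bypass arcs have nonzero cost. All supplies have absolute value at most $MW_n+\mathcal O(n)=\mathcal O(n2^n)$. □

*Proof of Corollary 5.8.* Take the instance of Theorem 5.7 and consider both runs up to the last counter tree. Choose an integer $U$ of $\mathcal O(n)$ bits that exceeds the sum of the absolute values of all supplies. Then $U$ also exceeds the flow on every arc in every basic solution.

Create a source with supply $d(y)+U\cdot\operatorname{indeg}(y)$ for every node $y$, and a sink with demand $U$ for every arc $a=(x,y)$. The route from $x$ to $a$ has cost $c(a)$, represents the flow on $a$, and inherits its index. The route from $y$ to $a$ has cost $0$ and carries the rest of the demand. All other routes have cost $5$. Routes that do not represent an arc are numbered last.

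Each basis under consideration corresponds to a nondegenerate basis of the transportation problem. It consists of the routes that represent tree arcs and all routes from the head of an arc to its sink. In particular, all supplies are positive.

The sources keep their potentials, and the sink of an arc has the potential of its head. Hence the routes that represent arcs keep their reduced costs. All potentials lie in $[-1,4]$, so no route of cost $5$ is improving. Both runs are therefore reproduced. Adding $1$ to all costs changes no reduced cost and gives costs in $\{0,1,2,6\}$. □
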